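# Reporting All Nearly Duplicates at the Cost of Finding One

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Jin, Cai, and He (2012) showed how random projection and filtering can return the nearly duplicates of a query while discarding distant objects. Their theorem does not bound the cost of the search. In hashing methods, much of this cost comes from retrieving the same close object many times. We give an index that returns exactly the nearly duplicates with high probability. Let $t$ be the number of objects within $c$ times the search radius. For every $c\ge 2$, up to factors $N^\eta$ and the dimension, the index uses space $N^{1+\rho}$ and query time $N^\rho+t$, where $\rho=1/(2c^2-1)$. This is the exponent that optimal data-dependent hashing attains for finding a single neighbor, and we obtain its entire space–time trade-off. For every $c>1$, the same bounds hold for the number of memory words that a query reads.

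## Introduction

Let $\mathcal D=\{x_1,\dots,x_N\}\subset\mathbb R^m$. An object $x$ is an $(R,S)$-nearly duplicate of a query $q$ if $|x-q|_2\le R$ and $|x-q|_0\le S$. Write $\mathcal M(q,R,S)$ for the set of these objects.

The main theorem of Lin et al. (2012) states that their list contains $\mathcal M(q,R,S)$ with high probability, and that its members lie within $\frac{1+\delta_S}{1-\delta_S}R$ of $q$. Here $\delta_S$ is a restricted isometry constant, so the argument for the second claim applies to objects whose difference from $q$ is sparse. The theorem gives no running time.

A final distance check removes all false positives, so the real question is the cost of the search. To state this cost, fix $\theta\in[0,1]$ and $c>1$, and put

$$\Delta(x,q)=(1-\theta)\frac{|x-q|_2^2}{R^2}+\theta\,\frac{|x-q|_0}{S},\qquad t=\#\{i:\Delta(x_i,q)\le c^2\}.$$

Nearly duplicates have $\Delta\le1$. For $\theta=0$, the number $t$ counts the objects within Euclidean distance $cR$.

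Andoni et al. (2017) find *one* $c$-approximate near neighbor with space $N^{1+\rho_u+o(1)}$ and time $N^{\rho_q+o(1)}$ whenever

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$

We report *all* nearly duplicates with the same exponents and a nearly linear additive term in $t$ (Theorem 6). The bound is on running time when $c\ge2$, and on memory reads when $1<c<2$.

The obstacle is that an object well inside the search radius can occur in polynomially many of the buckets that the query visits. We let each bucket draw a random storage budget, which it spends on lists of objects around its center. If the visited buckets are highly redundant, a constant number of these lists replaces them. Otherwise they are cheap to scan.

The next section reviews earlier work. We then give the algorithm and its analysis, compare the bounds, and conclude.

## Related Work

Locality sensitive hashing (LSH) (Indyk and Motwani 1998) finds one Euclidean near neighbor with exponent $1/c^2$ (Andoni and Indyk 2008). Data-dependent hashing lowers this to $1/(2c^2-1)$ (Andoni and Razenshteyn 2015). Andoni et al. (2017) extend this to the curve (1) and prove the curve tight for list-of-points data structures.

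For reporting, the bound of Arthur and Oudot (2010) has a polynomial factor in front of the output term. The closest earlier work is that of Ahle, Aumüller, and Pagh (2017). They obtain time $O(t(N/t)^\rho)$ for a data-independent exponent $\rho$, identify $N^\rho+t$ as the ideal, and approach it by multi-probing.

Aumüller et al. (2018) get an additive output term from hash families whose collision probability is flat inside the search radius. They note that such families are implicit at the linear-space end of the known trade-offs. At that end, (1) gives the query exponent $(2c^2-1)/c^4$. Kalavas and Psarros (2026) study the related counting problem.

Our search tree is a variant of those of Andoni and Razenshteyn (2015) and Andoni et al. (2017). It uses their removal of dense clusters, together with Gaussian filters (Becker et al. 2016; Christiani 2017). We analyze it in full because reporting needs additional estimates.

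Three other ideas are borrowed. Charging a scan to the output is filtering search (Chazelle 1986). The distribution of our budgets comes from priority sampling (Duffield, Lund, and Thorup 2007). The decoding used for small $c$ is set reconciliation (Minsky, Trachtenberg, and Zippel 2003). Our contribution is the shared lists, and the use of these tools to remove repeated retrievals with no loss in (1).

## Algorithm

The index consists of independent copies of one structure. Each copy projects the data, arranges it in a tree of filters, and adds information that lets a query avoid repetitions.

We use a real RAM with rounding, square roots, and Gaussian and uniform sampling. The query is independent of the random choices of the index.

Fix $c>1$ and $\rho_q,\rho_u\ge0$ satisfying (1). Let $\epsilon>0$ be a small constant. Constants hidden in exponents depend only on $c,\rho_q,\rho_u$, while other constants may also depend on $\epsilon$. We assume that $N$ is large in terms of all these parameters, since otherwise a linear scan suffices.

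### Random Projection

We use the following standard form of the result of Johnson and Lindenstrauss (1984).

**Theorem 1.** *If $G$ has $d$ rows of independent standard Gaussian entries, $z\ne0$ is fixed, and $0<\epsilon<1$, then*

$$\Pr\left(\left|\frac{|Gz|_2^2}{d\,|z|_2^2}-1\right|>\epsilon\right)\le2e^{-d\epsilon^2/8}.$$

For each coordinate $j$, introduce a unit vector $e_{j,v}$ for every value $v$ occurring there in $\mathcal D$, and one more unit vector shared by all other values. Take all these vectors to be orthogonal. The map

$$\phi(z)=\Big(\frac{\sqrt{1-\theta}}{R}\,z,\ \sqrt{\frac{\theta}{2S}}\sum_j e_{j,z_j}\Big)$$

satisfies $|\phi(x)-\phi(q)|_2^2=\Delta(x,q)$ for every $x\in\mathcal D$ and every $q$.

Project $z$ to $G\phi(z)/\sqrt{(1+\epsilon)d}$, where $d=\lceil8\epsilon^{-2}\ln(2N)\rceil$. This takes $O(mN\log N)$ space and $O(m\log N)$ time per vector.

Until the final proof, $x$ and $q$ denote projected points, and $|\cdot|$ is the Euclidean norm. Points with different indices count as distinct. Put

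$$s(x)=|x-q|^2,\qquad C=c^2\,\frac{1-\epsilon}{1+\epsilon},\qquad t'=\#\{x:s(x)\le C\}.$$

Call $x$ *near* if $s(x)\le1$, and *far* if $s(x)>C-4\epsilon$. By Theorem 1,

$$\Pr(\text{a given nearly duplicate is near})\ge1-\frac1N,\qquad \mathbb E\,t'\le t+1.\tag{2}$$

### Filters and Clusters

Given $0<a<1$ and $A,B\ge0$, define

$$\sigma_q=A+aB,\quad \sigma_u=B+aA,\quad H=\tfrac12(A^2+B^2+2aAB),\quad M=\lceil11e^{H+\sqrt{2H}}\rceil.$$

A *bank* consists of $M$ independent standard Gaussian vectors, called filters. A filter $g$ accepts a unit query vector $u$ if $\langle g,u\rangle\ge\sigma_q$. It accepts a unit data vector $u'$ if $\langle g,u'\rangle\ge\sigma_u$.

**Lemma 2.** *Let $\beta=\langle u,u'\rangle$ and $Z=12e^{\sqrt{2H}}$.*

1. *The expected numbers of filters accepting $u$ and $u'$ are at most $Ze^{(1-a^2)B^2/2}$ and $Ze^{(1-a^2)A^2/2}$, respectively.*
2. *The expected number accepting both is at most each of*
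$$Ze^{AB(\beta-a)}\qquad\text{and}\qquad Ze^{(1-a^2)B^2/2-\sigma_u^2/2+\beta\sigma_q\sigma_u}.$$
3. *If $\beta\ge a$, some filter accepts both with probability at least $1/2$.*

*Proof.* We have $M\le Ze^H$, as well as $H-\sigma_q^2/2=(1-a^2)B^2/2$ and $H-\sigma_u^2/2=(1-a^2)A^2/2$. The Gaussian tail bound gives part 1.

For $\lambda,\lambda'\ge0$, the exponential Markov inequality bounds the probability that a filter accepts both by

$$\exp\big(-\lambda\sigma_q-\lambda'\sigma_u+\tfrac12(\lambda^2+\lambda'^2+2\beta\lambda\lambda')\big).$$

The choices $(\lambda,\lambda')=(A,B)$ and $(\sigma_q,\sigma_u)$ give part 2.

By Slepian's inequality, the probability of accepting both is nondecreasing in $\beta$. For part 3 we may therefore take $\beta=a$. Work in the plane of $u,u'$, and let $\mu=Au+Bu'$, so that $|\mu|^2=2H$. The filter $\mu+z$ accepts both vectors whenever $\langle z,u\rangle\ge0$ and $\langle z,u'\rangle\ge0$.

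This cone has angle at least $\pi/2$. Its intersection with the unit disk thus has Gaussian measure at least $(1-e^{-1/2})/4>1/11$. On that disk, translation by $\mu$ multiplies the density by at least $e^{-H-\sqrt{2H}}$. Each filter therefore succeeds with probability at least $1/M$, and some filter succeeds with probability at least $1-1/e$. □

We now fix the parameters:

$$r_0=2/\epsilon,\qquad \Lambda=r_0+1,\qquad \nu=\frac{\epsilon^2}{2\Lambda^2},\qquad \gamma=\frac{\nu^2}{\Lambda^2},$$

$$J=\lceil r_0^2/\gamma\rceil,\qquad K=\lceil J/\epsilon\rceil,\qquad h=\frac{\ln N}{K},$$

$$\alpha=1-\frac1C,\qquad a=\alpha-2\epsilon,\qquad A^2=\frac{2h\rho_u}{1-a^2},\qquad B^2=\frac{2h\rho_q}{1-a^2},$$

$$\tau=\frac{\nu e^{-h}}{2\Lambda^2M},\qquad L=2+\tau^{-1}\ln N.$$

The numbers $J$ and $K$ are constants. For large $N$ we have $Z\le e^{\epsilon h}$ and $M,L=e^{O(h)}$. In particular $M$ and $L^J$ are $N^{O(\epsilon)}$. Since $a=1-c^{-2}-O(\epsilon)$, condition (1) gives

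$$\frac{\sigma_u^2}{2}=h\,\frac{(\sqrt{\rho_q}+a\sqrt{\rho_u})^2}{1-a^2}\ge(1-O(\epsilon))h.\tag{3}$$

Next we describe how to *split* a set $P$ of data points lying in a ball with center $o$ and radius $r\le r_0$. Say that $x$ and $y$ are *linked* if $\langle x-o,y-o\rangle\ge\nu$.

1. Remove the points with $|x-o|^2\le r^2-\gamma$. They form a part with center $o$.
2. While some remaining point $y$ is linked to at least a $\tau$ fraction of the remaining points, remove the points linked to $y$. They form a part with center $o+(\nu/\Lambda^2)(y-o)$.

The points left over form the *core* $P^\circ$. A core point is *typical* if $|\langle q-o,x-o\rangle|\le\epsilon$.

**Lemma 3.** *There are at most $L$ parts, each within squared distance $r^2-\gamma$ of its center. If $|q-o|\le\Lambda$, at most $e^{-h}|P^\circ|/M$ core points are not typical. In particular, at least half the core is typical.*

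*Proof.* Each removal in step 2 multiplies the remaining size by at most $1-\tau$, which bounds the number of parts. A point removed in that step has squared distance at most $r^2-2\nu^2/\Lambda^2+\nu^2/\Lambda^2=r^2-\gamma$ from its new center.

Let $E$ be the set of core points with $\langle q-o,x-o\rangle>\epsilon$. Each is linked to itself, since $|x-o|^2\ge\epsilon^2/\Lambda^2=2\nu$. Take a maximal set $y_1,\dots,y_k$ of pairwise unlinked points of $E$. Then

$$2\nu k^2=\frac{k^2\epsilon^2}{\Lambda^2}\le\Big|\sum_i(y_i-o)\Big|^2\le k\Lambda^2+\nu k^2,$$

so $k\le\Lambda^2/\nu$. Every point of $E$ is linked to some $y_i$, and each $y_i$ is linked to fewer than $\tau|P^\circ|$ core points. Hence $|E|\le\Lambda^2\tau|P^\circ|/\nu$. The same bound holds for the opposite sign, and the two bounds sum to $e^{-h}|P^\circ|/M$. □

### The Search Tree

**Roots.** Following Datar et al. (2004), give each point a key consisting of $k_0=\lceil3\log_2N\rceil$ independent hash values $\lfloor\epsilon\langle g,x\rangle+\xi\rfloor$. Here $g$ is standard Gaussian and $\xi$ is uniform in $[0,1)$.

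One hash separates points at distance at most $1$ with probability at most $\epsilon$. It agrees on points at distance more than $r_0$ with probability at most $1/2$. So, with probability at least $1-1/N$, every class of data points with equal keys has diameter at most $r_0$.

Discard any class of larger diameter. Each other class is a root, with radius $r_0$ and one of its points as center. A given near point lies in a root having the key of $q$ with probability at least

$$(1-\epsilon)^{k_0}-1/N=N^{-O(\epsilon)}.\tag{4}$$

**Children.** A node has a point set $P$, a center $o$, and a radius $r$. Split $P$. Each part becomes a *cluster child*, with its own center and squared radius $r^2-\gamma$. Empty nodes are never stored, so a path contains at most $J$ cluster steps.

If the path to the node contains $K$ filter steps, its core, when nonempty, is called a *bucket*. The bucket inherits the center and radius of the node.

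Otherwise, draw a fresh bank for each multiple $D$ of $\epsilon$ in $(r^2,2\Lambda^2+\epsilon]$. Put

$$w=\frac{\alpha}{\max(D,C)-1}\le\frac1C,\qquad b=\alpha-w(D-1)\ge0.$$

Represent a query with $|q-o|^2\le D-r^2$, and a core point $x$, by

$$\Big(\sqrt{\tfrac{wD}{D-r^2}}\,(q-o),\ \sqrt b\Big)\qquad\text{and}\qquad\Big(2\sqrt{\tfrac{w(D-r^2)}{D}}\,(x-o),\ \sqrt b\Big).$$

Since $4r^2(D-r^2)\le D^2$, both squared norms are at most $wD+b=\alpha+w\le1$. Pad them to unit length, using one new coordinate for queries and another for data. Each filter defines a *filter child*, which holds the core points it accepts and keeps the center $o$ and radius $r$.

The *header* of a node records its ball, splitting rules, banks, and child pointers. It occupies $N^{O(\epsilon)}$ words.

**Traversal.** The query first reaches the root with its key, if there is one. It *visits* a node that it reaches provided $|q-o|\le r+1$.

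At a visited node, let $D$ be the least multiple of $\epsilon$ strictly greater than $|q-o|^2+r^2$. The query reaches all cluster children. It also reaches the children of those filters in bank $D$ that accept it.

A core point satisfies $r^2-\gamma<|x-o|^2\le r^2$, and $\gamma\le\epsilon$. Consequently, for some $e(x)\in[0,2\epsilon]$,

$$2\langle q-o,x-o\rangle=D-s(x)-e(x).\tag{5}$$

The inner product of the two unit vectors is therefore

$$\beta(x)=b+2w\langle q-o,x-o\rangle=\alpha+w\big(1-s(x)-e(x)\big).\tag{6}$$

By (5), typical points have $s(x)\ge D-4\epsilon$.

**Lemma 4.** *Fix the projected points and query. Then:*

1. *The expected size of the forest, including all point sets, is at most $N^{1+\rho_u+O(\epsilon)}$.*
2. *The expected number of visited nodes, and the expected traversal time, are at most $N^{\rho_q+O(\epsilon)}$.*
3. *The expected number of occurrences of far points in visited buckets is at most $N^{\rho_q+O(\epsilon)}$.*
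4. *A point with $s(x)\ge1-4\epsilon$ lies in at most $N^{O(\epsilon)}$ visited buckets in expectation.*
5. *A near point lies in some visited bucket with probability at least $N^{-O(\epsilon)}$.*

*Proof.* Let $f(v)$ and $j(v)$ count the filter and cluster steps leading to a node $v$. The depth is at most $J+K\le2K$.

We use one observation four times. Suppose nodes have nonnegative weights. Suppose also that, conditionally on the choices above a node, its children have expected total weight at most $e^{O(\epsilon h)}$ times its own. Summing over depths, the expected total weight is then at most $N^{O(\epsilon)}$ times that of the roots. The same holds when only visited nodes are counted. Constant factors are absorbed because $h\to\infty$.

For part 1, give every node the weight $|P_v|e^{-\rho_uhf(v)}$. Cluster children are disjoint, there are constantly many banks, and Lemma 2(1) controls each bank. Every node is nonempty, so headers add only a factor $N^{O(\epsilon)}$.

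For part 2, give visited nodes the weight $L^{-j(v)}e^{-\rho_qhf(v)}$. Apply Lemmas 2(1) and 3, and recall that $L^J=N^{O(\epsilon)}$. Processing a node and testing its children takes $N^{O(\epsilon)}$ time.

For part 3, give a visited node the weight $e^{(1-\rho_q)hf(v)}$ times its number of far points. By Lemma 2(2) and (3), a core point with $\beta(x)\le4\epsilon$ enters at most $e^{(\rho_q-1+O(\epsilon))h}$ visited filter children in expectation. There are two cases.

- If $D\le C$, then $w=1/C$. Every far core point has $\beta(x)=1-(s(x)+e(x))/C\le4\epsilon$.
- If $D>C$, then $b=0$. Every typical point is far and has $\beta(x)\le2\epsilon$. By Lemma 3, the other points contribute at most $e^{-h}|P^\circ|$ occurrences to the $M$ children, and $|P^\circ|$ is at most twice the number of far core points.

The observation applies in both cases. The root has weight at most $N$, and a far point in a bucket has weight $N^{1-\rho_q}$. This proves part 3.

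For part 4, equation (6) gives $\beta(x)\le a+6\epsilon$. Use the weight $\mathbf 1[x\in P_v]$ and the first bound of Lemma 2(2).

For part 5, any reached node containing a near point $x$ is visited, and (6) gives $\beta(x)\ge a$. Cluster steps never lose $x$. By Lemma 2(3), each filter step retains it with conditional probability at least $1/2$. Multiply (4) by the constant $2^{-K}$. □

### Filtering with Shared Lists

Assume here that $c\ge2$, and take $\epsilon$ small enough that $C\ge3.95$.

Call a visited bucket *inner* if $|q-o|^2+r^2\le1$, and *outer* otherwise. In an outer bucket $D>1$, so at least half the points have $s(x)\ge1-4\epsilon$. Each such point is far or is counted by $t'$. Parts 3 and 4 of Lemma 4 give

$$\mathbb E\sum_{V\text{ outer}}|V|\le N^{O(\epsilon)}(N^{\rho_q}+t').\tag{7}$$

The inner buckets can have a much larger total size. The next lemma supplies the lists that replace them. These lists depend on a center, but not on the query.

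**Lemma 5.** *For any $p\in\mathbb R^d$, one can compute in polynomial time nested sets of data points $Y_0\supseteq Y_1\supseteq\cdots$ with $|Y_{k+1}|\le\frac{433}{435}|Y_k|$ and the following property.*

*Given $q$ with $|q-p|\le1$, let $Y(p,q)$ be the first nonempty $Y_k$ on which the average of $s$ is at most $3.9$. If there is none, let $Y(p,q)=\emptyset$. Then $|Y(p,q)|\le79t'$, and $Y(p,q)$ contains every near point $x$ satisfying*

$$|x-p|\le1.64\qquad\text{and}\qquad\langle q-p,x-p\rangle\le1.24.\tag{8}$$

*Proof.* Translate so that $p=0$. Let $Y_0$ consist of all data points of norm at most $1.64$. For nonempty $Y_k$, let $z_k$ be its centroid and $\omega_k$ its average squared norm. Define

$$\psi_k(x)=\omega_k-|x|^2+|x-2z_k|,\qquad Y_{k+1}=\{x\in Y_k:\psi_k(x)>1.66\}.$$

The average of $|x-2z_k|^2$ over $Y_k$ equals $\omega_k$. Hence the average of $\psi_k$ is at most $\sqrt{\omega_k}\le1.64$. Also $\psi_k\ge-2.69$ on $Y_k$. Markov's inequality for $\psi_k+2.69$ gives $|Y_{k+1}|\le\frac{4.33}{4.35}|Y_k|$.

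Let $x$ be a near point satisfying (8). It lies in $Y_k\setminus Y_{k+1}$ for some $k$. Expanding the squares and using $|q|\le1$, we get

$$\begin{aligned}\frac1{|Y_k|}\sum_{y\in Y_k}|q-y|^2&=|q-x|^2+\langle q,x\rangle+\langle q,x-2z_k\rangle+\omega_k-|x|^2\\&\le1+1.24+\psi_k(x)\le3.9.\end{aligned}$$

Thus $Y(p,q)$ contains $Y_k$, and hence $x$.

Finally, by Markov's inequality, at most a fraction $3.9/3.95=78/79$ of $Y(p,q)$ has $s>C$. This gives the size bound. □

For every bucket $V$ of the forest, apply Lemma 5 at its center $o_V$. Store the centroid and average squared norm of each of the $O(\log N)$ nonempty lists. From these, a query identifies $Y(o_V,q)$ in $O(d\log N)$ time.

Now draw an independent $\xi_V$ uniformly from $(0,1]$, and give $V$ the *budget* $|V|/\xi_V$. Store explicitly each list of $V$ whose size is at most this budget. The sizes decrease geometrically, and

$$\mathbb E\min(|V|/\xi_V,\,N)\le|V|(1+\ln N).$$

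The expected space therefore remains $N^{1+\rho_u+O(\epsilon)}$.

> **Algorithm 1** Search in one copy, for $c\ge2$
>
> 1. Traverse the tree and scan all outer buckets.
> 2. Let $\mathcal I$ be the family of inner buckets.
> 3. While $\mathcal I\ne\emptyset$:
>    - Choose as *pivot* the bucket $V\in\mathcal I$ with the largest budget.
>    - If $Y(o_V,q)$ is nonempty and not stored, scan all buckets of $\mathcal I$ and leave the loop.
>    - Otherwise scan $Y(o_V,q)$. Delete from $\mathcal I$ every $V'$ with $r_{V'}=r_V$ and $\langle o_{V'}-q,\,o_V-q\rangle\ge-0.03$. This includes $V$.
> 4. Return the scanned points that are near.

We can now state the main result. The search used when $c<2$ is described in the next subsection.

**Theorem 6.** *Fix $c>1$, $\eta>0$, and $\rho_q,\rho_u\ge0$ satisfying (1). For any $\mathcal D$, $R>0$, $S\ge1$ and $\theta\in[0,1]$, one can build in polynomial time a random index of expected size*

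$$O\big(N^{1+\eta}(N^{\rho_u}+m)\big).$$

*For each fixed query $q$, it returns a set $\mathcal M$ such that:*

*(i) $\Pr\big(\mathcal M(q,R,S)\subseteq\mathcal M\big)\ge1-\exp(-N^{\eta/2})$.*

*(ii) Always $\mathcal M\subseteq\mathcal M(q,R,S)$.*

*(iii) If $c\ge2$, the expected query time is*

$$O\big(N^\eta(N^{\rho_q}+t+m)+mt\big).\tag{9}$$

*(iv) For every $c>1$, the query runs in polynomial time, and (9) bounds the expected number of index words that it reads.*

*In particular, one may take $\rho_q=\rho_u=1/(2c^2-1)$.*

*Proof for $c\ge2$.* We first analyze one copy.

**Every near point of a visited bucket is returned.** Only deleted buckets need attention. Suppose the pivot $V$ deletes $V'$, and $x\in V'$ is near. Put $p=o_V$, $\delta=|q-p|$ and $r=r_V=r_{V'}$. Since $V$ is inner, $\delta^2+r^2\le1$. The largest eigenvalues of the two quadratic forms below give

$$\delta^2+r\delta\le\frac{1+\sqrt2}{2}<1.21,\qquad \delta^2+2r\delta\le\frac{1+\sqrt5}{2}<1.62.$$

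Since $|x-o_{V'}|\le r$, the deletion rule gives $\langle x-q,p-q\rangle\ge-0.03-r\delta$. Therefore

$$\langle q-p,x-p\rangle\le\delta^2+r\delta+0.03<1.24,$$

$$|x-p|^2\le1+\delta^2+2r\delta+0.06<2.68<1.64^2.$$

By Lemma 5, $x$ belongs to the list that was scanned.

**There are constantly many rounds.** For pivots of the same radius, the vectors $o_V-q$ have norm at most $1$ and pairwise inner products below $-0.03$. If there are $k$ of them, the squared norm of their sum shows that $0\le k-0.03k(k-1)$. Thus $k\le34$.

There are at most $J+1$ possible radii, so there are at most $k_1=34(J+1)$ rounds. Each round makes a constant number of passes over $\mathcal I$ and scans a list of at most $79t'$ points.

**The final scan of $\mathcal I$ is cheap.** Condition on the projection and the forest, leaving only the budgets random. If $t'=0$, all selected lists are empty and this scan does not occur. Otherwise put $T=79t'$.

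When the scan occurs, the pivot's budget is below $T$. Since that budget is the largest, all remaining buckets have budgets below $T$. For a fixed family $\mathcal F$ of buckets, the probability that all budgets are below $T$ is

$$\prod_{V\in\mathcal F}\max\Big(0,1-\frac{|V|}{T}\Big)\le\exp\Big(-\frac1T\sum_{V\in\mathcal F}|V|\Big).$$

The remaining family depends on the budgets, but it is determined by the sequence of earlier pivots. If there are $n$ inner buckets, at most $(n+1)^{k_1}$ families can arise. Hence the number $X$ of entries in the final scan satisfies

$$\Pr(X\ge zT)\le(n+1)^{k_1}e^{-z}\qquad(z>0).$$

Integration gives $\mathbb EX\le T(1+k_1\ln(n+1))$. The forest has depth at most $2K$ and branching $e^{O(h)}$, so it always has $N^{O(1)}$ nodes. Thus $\mathbb EX=O(t'\log N)$. This node bound also shows that preprocessing takes polynomial time.

Together with (2), (7) and Lemma 4(2), these estimates bound the expected time of one copy by

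$$O(m\log N)+N^{O(\epsilon)}(N^{\rho_q}+t).\tag{10}$$

**Combining the copies.** By (2) and Lemma 4(5), one copy returns a given nearly duplicate with probability at least some $p_0=N^{-O(\epsilon)}$. Use

$$n_0=\lceil(N^{\eta/2}+\ln N)/p_0\rceil$$

independent copies. Merge their answers, remove repeated indices, and keep the objects that satisfy both original conditions $|x-q|_2\le R$ and $|x-q|_0\le S$. This proves (ii).

The probability of missing any nearly duplicate is at most $Ne^{-p_0n_0}\le\exp(-N^{\eta/2})$. This proves (i).

An object with $\Delta>c^2$ is near in a given copy with probability at most $1/N$. So at most $t+n_0$ distinct objects are checked in expectation, each in time $O(m)$. Multiply the space and time of one copy by $n_0$, and choose $\epsilon$ small enough in terms of $\eta$. This gives the stated space and (9), proving (iii) and (iv) for $c\ge2$. □

### Extension to All Approximation Factors

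For $1<c<2$ we use the same forest without shared lists. Instead, the query decodes from each bucket only the points that it has not yet seen.

Choose a prime $\ell\in(N,2N]$. Each bucket $V$ stores $|V|$ and the coefficients of

$$F_V(z)=\prod_{i:\,x_i\in V}(1-iz)\in\mathbb F_\ell[z].$$

These take $O(|V|)$ words of $O(\log N)$ bits. No information is packed into the digits of real numbers. Each stored real is a parameter, a random sample, or a coordinate of an object, a projection or a center.

*Proof of Theorem 6 for $1<c<2$.* The query traverses the tree and retains the headers of the visited nodes. It then processes the visited buckets one at a time. It keeps the indices and projected coordinates of all points recovered so far, including far points.

Whether a known point belongs to $V$ is determined by its key and by the splitting rules and filters on the path to $V$. The query has already read all of these. With no further reads, it can therefore compute the product $Q_V(z)$ of the factors of $F_V$ that belong to known points.

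It reads $|V|$ and learns the number $k$ of unknown points in $V$. It then reads the first $k+1$ coefficients of $F_V$. Since $Q_V(0)=1$, it can compute $F_VQ_V^{-1}$ modulo $z^{k+1}$. The polynomial $F_V/Q_V$ has degree $k$, so this determines it completely. Its roots are the inverses of the unknown indices, and trying all $N$ indices finds them. The query finally reads the $d$ coordinates of each new point.

Thus every point of every visited bucket is recovered in polynomial time. Beyond the traversal, the query reads $O(1)$ words per bucket and $O(d)$ words per *distinct* recovered point. At most $t'$ of these points are not far, and Lemma 4(3) bounds the expected number of the others. So (10) bounds the expected number of reads.

Return the near points and combine copies exactly as before. This proves the space bound, (i), (ii) and (iv). □

## Comparison of Bounds

Taking $\theta=0$ and $S=m$ gives Euclidean range reporting. Table 1 compares the bounds at $c=2$, omitting dimension factors and arbitrarily small powers of $N$.

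**Table 1:** Euclidean search with $c=2$.

| Method | Returns | Space | Query time |
|---|---|---|---|
| Andoni and Razenshteyn (2015) | one neighbor | $N^{8/7}$ | $N^{1/7}$ |
| Multi-level LSH (Ahle, Aumüller, and Pagh 2017) | all | $N^{5/4}$ | $t(N/t)^{1/4}$ |
| Linear-space end of (1); see Aumüller et al. (2018) | all | $N$ | $N^{7/16}+t$ |
| **Theorem 6** | **all** | $N^{8/7}$ | $N^{1/7}+t$ |

At $t=N^{1/7}$, our query time is $N^{1/7}$. A bound of the form $t(N/t)^\rho$ would give $N^{13/49}$ there, even with the data-dependent exponent $\rho=1/7$.

Taking $\theta=1$ and dropping the Euclidean condition gives Hamming range reporting over any alphabet. With approximation factor $c_H=c^2$, the balanced exponent is $1/(2c_H-1)$. It holds for running time when $c_H\ge4$, and for memory reads when $c_H>1$.

## Conclusions

The guarantee of Lin et al. (2012) can be made exact at a cost that matches data-dependent hashing for one neighbor, plus a nearly linear term in $t$. We proved this along the whole curve (1), for running time when $c\ge2$ and for memory reads when $c>1$.

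We have not proved the running-time bound for $1<c<2$, because our decoder may spend computation on repetitions that it never reads. The constants also grow quickly as $\eta$ decreases, and we make no claim about practical performance.
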